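# The output dimension of a Bayesian inverse problem is at most quadratic in its information gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emulator-based Bayesian inversion replaces the many outputs of a simulator with a few linear combinations of them. Dimension-independent guarantees for this step have relied on a decaying spectrum, and usually on gradients and a functional inequality. We show that none of these is needed once the combinations may depend on the observation. For every prior and every forward map with additive Gaussian noise, $s$ combinations reproduce the posterior with expected total variation error $O(\mathcal I/\sqrt s)$, where $\mathcal I$ is the expected information gain. The constant is universal and the rate is optimal.

The construction needs one sample from the posterior, or from a tempered posterior, and no optimization. For a fixed observation, its error is controlled by the posterior output variance and the mean misfits along the tempering path. Appended to a likelihood-informed subspace, it squares the error guarantee of that subspace and divides it by $\sqrt s$. We also prove that orthogonal projections admit no bound of this kind, even when they are chosen optimally for the observation.

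## 1 Introduction

Simulators in the physical sciences often return whole fields or time series. In the *calibrate, emulate, sample* (CES) approach [3], every retained output must be emulated. In Gauss–Newton methods, every row of the Jacobian costs an adjoint solve. It is therefore common to compress the output linearly before sampling. Linear compression keeps the least-squares form of the problem and the regularity of the forward map.

Optimal reductions are understood for linear Gaussian problems [7, 8]. For nonlinear problems, likelihood-informed subspace (LIS) methods minimize an upper bound on the posterior error that comes from a logarithmic Sobolev inequality [2, 4, 5]. Covariance-based methods avoid gradients in the input space [6]. These methods help when some spectrum decays, and for a nonlinear map it need not: even a curve can visit arbitrarily many orthogonal directions. Local compression around a fitted parameter [9] avoids this obstacle, but it can create spurious posterior modes [10].

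Bouillon and Dunbar [1] recently gave the first LIS method in which the *output* space depends on the observation. A temperature $\alpha\in[0,1]$ sets the degree of dependence, and in their experiments $\alpha>0$ can be far more accurate than the data-free choice $\alpha=0$. Their method requires an optimization over a Grassmann manifold. They ask for cheaper algorithms and for a reliable way to choose the reduced dimension.

Their work raises a more basic question. *If the reduction may depend on the observation, how many outputs does a Bayesian inverse problem need?* We determine the worst-case answer up to a constant factor. For accuracy $\varepsilon$ it is $\mathcal I^2/\varepsilon^2$, whatever the dimensions of the parameter and the data.

Our construction builds on randomized linear algebra. Random sketches of the whole misfit were proposed in [11], and the resulting posteriors were analyzed in [12] and, for linear regression, in [13]. The rate in [12] is also $s^{-1/2}$, but its constant depends on the problem. We show that, for a fixed information gain, such a constant must grow with the data dimension. Keeping the linear term of a least-squares objective and sketching only the quadratic term is the Hessian sketch of [14]. Treating leading directions exactly and sketching the rest is familiar from trace estimation [15].

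The difficulty for a general nonlinear problem is global. A sketch has a large kernel, and within that kernel the exact linear term can favor distant parameters by a factor exponential in the data dimension. We prevent this with a penalty along the residual. The excess likelihood that remains is then dominated by a mixture of tempered likelihoods.

### 1.1 Our contributions

- **(C1)** We define the *residual sketch* and bound its error for every prior, forward map and observation (Theorems 1 and 2). On average over the data, the error is $O(\mathcal I/\sqrt s)$. For linear forward maps this also gives an input reduction for arbitrary priors (Corollary 3).
- **(C2)** We prove a matching lower bound. We also show that orthogonal projections, and reductions tuned to any temperature $\alpha<1$, can require a constant fraction of all outputs when $\mathcal I\le 1/2$ (Theorem 3).
- **(C3)** We show that the sketch squares the error guarantee of a given projection (Corollary 2). It can be built along a tempering path without sampling any unreduced posterior (Theorem 4).

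## 2 Bayesian inverse problems and output reduction

We consider
$$
Y=G(X)+\eta,\qquad X\sim\mu,\qquad \eta\sim\mathcal N(0,I),
\tag{1}
$$
with $X\in\mathbb R^{d_x}$ and $\eta\in\mathbb R^{d_y}$ independent. A general positive definite noise covariance is reduced to this case by whitening. The law of $Y$ is $\pi_Y$. The expected information gain is the mutual information $\mathcal I=\mathrm I(X;Y)$.

For an observation $y^\dagger$, the misfit and the tempered posteriors are
$$
\Phi(g)=\tfrac12\|y^\dagger-g\|^2,\qquad 
\pi^{(\alpha)}(\mathrm dx\mid y^\dagger)\propto e^{-\alpha\Phi(G(x))}\mu(\mathrm dx).
$$
We usually omit $y^\dagger$ and write $\pi=\pi^{(1)}$ for the posterior.

A *reduction of dimension $s$* is a pair $A\in\mathbb R^{s\times d_y}$, $\widetilde y\in\mathbb R^s$. It replaces (1) by the problem with forward map $AG$, observation $\widetilde y$ and unit noise. Its posterior is
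$$
\widetilde\pi(\mathrm dx)\propto\exp\left(-\tfrac12\|\widetilde y-AG(x)\|^2\right)\mu(\mathrm dx).
\tag{2}
$$
We measure its error in total variation, $\mathrm{TV}\in[0,1]$, and in Kullback–Leibler divergence. The letters $c$ and $C$ denote positive universal constants, which we have not optimized.

### 2.1 Projection-based reduction

The methods of [1, 2] use *projections*: $A=V^\top$ and $\widetilde y=V^\top y^\dagger$, where $V$ has orthonormal columns. We write $\pi_V$ for the resulting posterior and $V_\perp$ for an orthonormal complement of $V$. For output reduction, the objective of [1] is
$$
\mathcal E_\alpha(V)=\mathbb E_{y\sim p_\alpha}D_{\mathrm{KL}}\big(\pi(\cdot\mid y)\,\|\,\pi_V(\cdot\mid y)\big),
\qquad p_\alpha(y)\propto\pi_Y(y)\,e^{-\frac{\alpha}{2(1-\alpha)}\|y-y^\dagger\|^2}.
\tag{3}
$$
At $\alpha=0$ this is the data-free objective of [2], and $p_1$ is the point mass at $y^\dagger$.

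### 2.2 Tempering as added noise

For $0<\alpha\le1$, let
$$
Y_\alpha=Y+\sqrt{1/\alpha-1}\;\zeta,
$$
with $\zeta$ an independent standard normal vector. Given $Y_\alpha=y^\dagger$, the parameter $X$ has law $\pi^{(\alpha)}$ and the data $Y$ has law $p_\alpha$.

Put $\mathrm{mmse}(\alpha)=\mathbb E\|G(X)-\mathbb E[G(X)\mid Y_\alpha]\|^2$. For square-integrable $G(X)$, the I-MMSE relation [18] states that $\mathrm I(X;Y_\alpha)=\frac12\int_0^\alpha\mathrm{mmse}(\beta)\,\mathrm d\beta$. The integrand is nonincreasing, so
$$
\alpha\,\mathrm{mmse}(\alpha)\le 2\,\mathrm I(X;Y_\alpha)\le2\mathcal I.
\tag{4}
$$

## 3 Residual sketches and tempered distributions

### 3.1 Assumptions

The prior is any probability measure and $G$ is any measurable map. In statements that average over the observation, we also assume $\mathbb E\|G(X)\|^2<\infty$. There are no other assumptions.

### 3.2 Effective dimension

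**Definition 1.** Let $\Phi_\alpha=\int\Phi(G)\,\mathrm d\pi^{(\alpha)}$ be the mean misfit at temperature $\alpha$. Let $\bar G$ and $\Sigma$ be the mean and covariance of $G$ under $\pi$. We set
$$
\kappa=\sup_{0<\alpha\le1}\alpha\,(\Phi_\alpha-\Phi_1),\qquad \nu=\operatorname{Tr}\Sigma,\qquad d_{\mathrm{eff}}=\kappa+\nu .
$$

The number $\nu$ is the effective number of parameters of [16], computed in the output space. The number $\kappa$ is a non-asymptotic relative of the learning coefficient in [17]. Both are expressed through values of $G$ on tempered samples, without derivatives.

**Lemma 1.** *For every observation, $\kappa\le D_{\mathrm{KL}}(\pi\|\mu)$. If $y^\dagger\sim\pi_Y$, then $\mathbb E\kappa\le\mathcal I$ and $\mathbb E\,d_{\mathrm{eff}}\le3\mathcal I$.*

*Proof.* Let $Z_\alpha=\int e^{-\alpha\Phi(G)}\mathrm d\mu$. The convex function $\log Z_\alpha$ has derivative $-\Phi_\alpha$, so $\Phi_\alpha$ is nonincreasing. Hence
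$$
D_{\mathrm{KL}}(\pi\|\mu)=-\log Z_1-\Phi_1=\int_0^1(\Phi_\beta-\Phi_1)\,\mathrm d\beta\ge\alpha(\Phi_\alpha-\Phi_1).
$$
The left side has mean $\mathcal I$. By (4), $\mathbb E\nu=\mathrm{mmse}(1)\le2\mathcal I$. ∎

**Example 1 (Linear Gaussian problems).** Let $\mu=\mathcal N(0,I)$ and $G(x)=Fx$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $F^\top F$, of which $r$ are nonzero. In the singular basis, and up to a term independent of $\alpha$,
$$
2\Phi_\alpha=\sum_{i\le r}\left[\frac{(y^\dagger_i)^2}{(1+\alpha\lambda_i)^2}+\frac{\lambda_i}{1+\alpha\lambda_i}\right].
$$
Thus $2\kappa\le r+\sum_{i\le r}(y_i^\dagger)^2/(1+\lambda_i)$ and $\nu\le r$. So $\mathbb E\,d_{\mathrm{eff}}\le2r$ at every noise level, whereas $\mathcal I=\frac12\sum_i\log(1+\lambda_i)$ diverges as the noise vanishes.

### 3.3 Definition of the residual sketch

**Definition 2 (Residual sketch).** Choose a *center* $m\in\mathbb R^{d_y}$, an integer $n\ge16$ and an *inflation* $\theta\in[n^{-1/2},1]$. Let $z=y^\dagger-m$. Draw $B\in\mathbb R^{n\times d_y}$ with independent standard normal entries, independently of everything else. The residual sketch is the reduction of dimension $s=n+1$ given by
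$$
A=\frac1{\sqrt n}\begin{bmatrix}4z^\top\\ \sqrt{1+\theta}\,B\end{bmatrix},\qquad 
\widetilde y=Am+\frac{\sqrt n}{4}\,e_1 .
$$
Unless stated otherwise, $\theta=n^{-1/2}$.

To compare the two likelihoods, put
$$
t(x)=\langle z,G(x)-m\rangle,\qquad \rho(x)=\|G(x)-m\|^2 .
$$
Up to additive constants, the full and reduced log-likelihoods are
$$
\ell=t-\frac\rho2,\qquad 
\widetilde\ell=t-\frac{8t^2}{n}-\frac{1+\theta}{2n}\|B(G-m)\|^2 .
\tag{5}
$$
The first row of $A$ reproduces the linear term exactly, and the random rows estimate $\rho$.

The length of the first row matters. It limits the gain from the linear term to $t-8t^2/n\le n/32$. Projecting onto the unit vector $z/\|z\|$ would instead allow a gain of $\|z\|^2/2$, which is typically of order $d_y$.

## 4 Results

The longer proofs are in the appendices.

### 4.1 Upper bounds

**Theorem 1.** *Fix any prior, forward map and observation. Let the center be $\bar G$, or $G(X')$ for a single draw $X'\sim\pi$. Then*
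$$
\mathbb E\,\mathrm{TV}(\pi,\widetilde\pi)\le C\,\frac{d_{\mathrm{eff}}}{\sqrt n},
$$
*where the expectation is over $B$ and $X'$. If we also average over $y^\dagger\sim\pi_Y$, then*
$$
\mathbb E\,\mathrm{TV}(\pi,\widetilde\pi)\le C\,\frac{\mathcal I}{\sqrt n}.
$$

This follows from a bound with explicit constants that holds for any center. Write $\psi(a)=\min\{a^2,|a|\}$ and $a_+=\max\{a,0\}$.

**Theorem 2.** *Fix any prior, forward map, observation and center, and put $\delta=\Phi_1-\Phi(m)$.*

*(a) If $\theta\in[n^{-1/2},1]$ satisfies $\theta n\ge72\kappa+24\delta_+$, then*
$$
\mathbb E\,\mathrm{TV}(\pi,\widetilde\pi)\le\int\min\Big\{2,\;2\theta\rho+\frac{16t^2}{n}\Big\}\,\mathrm d\pi+36\kappa\,e^{-\theta n/24},
\tag{6}
$$
$$
\mathbb E\,D_{\mathrm{KL}}(\pi\|\widetilde\pi)\le\int\Big(2\theta^2\rho^2+\frac{16t^2}{n}\Big)\,\mathrm d\pi+36\kappa\,e^{-\theta n/24}.
\tag{7}
$$

*(b) If $\theta=n^{-1/2}$, then with no further condition*
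$$
\mathbb E\,\mathrm{TV}(\pi,\widetilde\pi)\le\frac{10^3}{\sqrt n}\Big(\kappa+\int\rho\,\mathrm d\pi+\psi(\delta)\Big).
\tag{8}
$$

**Example 2 (Lipschitz forward maps).** Let the prior be supported on the unit ball and let $G$ be $L$-Lipschitz. Round $X$ to a point $\widehat X$ of a $1/L$-net with at most $(1+2L)^{d_x}$ points. Then
$$
\mathcal I=\mathrm I(\widehat X;Y)+\mathrm I(X;Y\mid\widehat X)\le d_x\log(1+2L)+\tfrac12 .
$$
So $O\big(d_x^2\log^2(2+L)/\varepsilon^2\big)$ outputs suffice for every such problem.

A data-free projection can need exponentially more. Take the uniform prior on $N\ge(L/\sqrt2)^{d_x}$ points that are $\sqrt2/L$-separated, and send them to orthonormal vectors. A fixed projection of dimension $s$ retains at most $s/(2N)$ nats, so $\pi_V$ is close to the prior unless $s$ is of order $N$. The true posterior has weights proportional to $e^{y^\dagger_i}$ and stays a constant distance from the prior.

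**Remark 1 (All temperatures at once).** Apply (8) to $\sqrt\alpha\,G$ and $\sqrt\alpha\,y^\dagger$, with center $\sqrt\alpha\,\bar G$. For this problem $\kappa$ is no larger, and $0\le\delta\le d_{\mathrm{eff}}$. Hence the same $n+1$ functions $z^\top G$ and $BG$, rescaled, approximate each $\pi^{(\alpha)}$ with expected error at most
$$
\frac C{\sqrt n}\Big(d_{\mathrm{eff}}+\alpha\int\|G-\bar G\|^2\,\mathrm d\pi^{(\alpha)}\Big).
$$

### 4.2 Lower bounds

**Theorem 3.**

*(a) In Example 1 with $d_x\ge2s+1$, for every observation, every reduction of dimension $s$ satisfies*
$$
\mathrm{TV}(\pi,\widetilde\pi)\ge\tfrac1{100}\min\{1,\sqrt s\,\lambda_{2s+1}\}.
$$

*(b) For every $d_y\ge2$ there is a linear Gaussian problem with $\mathcal I\le1/2$ and the following property. Fix $\alpha\in[0,1)$, an observation $y^\dagger$, and a matrix $A$ with at most $d_y/2$ rows. Then, however $\widetilde y$ is chosen as a function of $y$,*
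$$
\mathbb E_{y\sim p_\alpha}\mathrm{TV}\big(\pi(\cdot\mid y),\widetilde\pi\big)\ge c\sqrt{1-\alpha}.
$$

*(c) There are problems with $\mathcal I\le1/4$ and $d_y\to\infty$ such that, with probability tending to one over $y^\dagger\sim\pi_Y$, every $V$ with at most $d_y/4$ orthonormal columns satisfies $\mathrm{TV}(\pi,\pi_V)\ge0.03$.*

*(d) For every $K\ge4$ there are a problem and an observation with $\nu\le2$ and $\kappa\le K+1$ such that every reduction of dimension $s\le2K/\log(4K)$ satisfies $\mathrm{TV}(\pi,\widetilde\pi)\ge0.4$.*

Parts (b) and (c) show that both departures from [1, 2] are needed. The matrix must depend on the actual observation, and the reduction cannot be restricted to projections. Part (b) with $\alpha=0$ also covers sketches drawn independently of the data. Part (d) shows that the posterior output variance alone does not determine how many outputs are needed.

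**Corollary 1.** *Let $\mathsf e(\mathcal I,s)$ be the smallest expected total variation error of an observation-dependent reduction of dimension $s$, maximized over all problems (1) with information gain at most $\mathcal I$. For $\mathcal I>0$ and $s\ge17$,*
$$
\frac1{150}\min\Big\{1,\frac{\mathcal I}{\sqrt s}\Big\}\le\mathsf e(\mathcal I,s)\le C\min\Big\{1,\frac{\mathcal I}{\sqrt s}\Big\}.
$$

*Proof.* The upper bound is Theorem 1. For the lower bound, use Theorem 3(a) with $2s+1$ equal eigenvalues $\lambda$ such that $\frac{2s+1}2\log(1+\lambda)=\mathcal I$. Then $\lambda\ge2\mathcal I/(3s)$. ∎

### 4.3 Combination with likelihood-informed subspaces

When a good projection is known, only its complement needs to be sketched.

**Corollary 2.** *Let $V$ have $k$ orthonormal columns. Keep the outputs $V^\top G$, and reduce $V_\perp^\top G$ as in Theorem 1. This gives a reduction of dimension $k+n+1$.*

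*(a) For every observation, even if $V$ depends on it,*
$$
\mathbb E\,\mathrm{TV}(\pi,\widetilde\pi)\le\frac C{\sqrt n}\Big(D_{\mathrm{KL}}(\pi\|\pi_V)+\operatorname{Tr}\big[V_\perp^\top\Sigma V_\perp\big]\Big).
$$

*(b) If $V$ is fixed and the observation is drawn from $p_\alpha$ with $\alpha<1$, then*
$$
\mathbb E\,\mathrm{TV}(\pi,\widetilde\pi)\le\frac{C}{1-\alpha}\,\frac{\mathcal E_\alpha(V)}{\sqrt n}.
$$

For the projection alone, Pinsker's inequality gives the error $\sqrt{\mathcal E_\alpha(V)/2}$. Part (b) squares this and divides by $\sqrt n$. It involves the true loss (3), so any upper bound on that loss can be inserted.

For instance, let $\lambda_i\asymp i^{-a}$ with $a>1$ in Example 1, and keep the $k=n$ leading directions. The guarantee improves from $n^{(1-a)/2}$ to $n^{1/2-a}$. By Theorem 3(a), no reduction has a better rate uniformly in the dimension.

**Corollary 3 (Input reduction).** *Let $G(x)=Fx$, with an arbitrary prior. Let $U_r$ be an orthonormal basis of the row space of $AF$, with $A$ as in Theorem 1, so that $r\le n+1$. Let $\pi^*$ be the usual LIS approximation, which draws $U_r^\top X$ from its posterior marginal and the other coordinates from the conditional prior. Then, on average over $y^\dagger\sim\pi_Y$,*
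$$
\mathbb E\,\mathrm{TV}(\pi,\pi^*)\le C\,\mathcal I/\sqrt n .
$$

*Proof.* Consider the Markov kernel that keeps $U_r^\top x$ and redraws the rest from the conditional prior. It maps $\pi$ to $\pi^*$ and leaves $\widetilde\pi$ invariant. Hence $\mathrm{TV}(\pi^*,\widetilde\pi)\le\mathrm{TV}(\pi,\widetilde\pi)$. Apply the triangle inequality and Theorem 1. ∎

Unlike the bounds in [4, 5], this requires no functional inequality for the prior.

## 5 Application to the *calibrate, emulate, sample* framework

Theorem 1 uses a posterior sample, which is not available before the sampling stage. Theorem 2 already covers approximate centers, such as the mean output of a calibration ensemble. We now show that one tempered sample is a good center, and that such samples can themselves come from reduced problems.

Fix a number of stages $J$ and put $\alpha_j=2^{j-J}$. The following procedure uses a ladder of noised observations, as in [20].

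1. **Initialize.** Set $y_J=y^\dagger$ and $y_{j-1}=y_j+\alpha_j^{-1/2}\zeta_j$, with independent standard normal $\zeta_j$. Draw $X_0$ from the prior.
2. **Encode.** At stage $j=1,\dots,J$, form the residual sketch for the map $\sqrt{\alpha_j}\,G$, the observation $\sqrt{\alpha_j}\,y_j$ and the center $\sqrt{\alpha_j}\,G(X_{j-1})$.
3. **Sample.** Draw $X_j$ from the resulting reduced posterior $\widetilde\pi_j$, and go to the next stage.

**Theorem 4.** *Let the observation be $Y\sim\pi_Y$.*

*(a) Let $0<\alpha\le1$, draw $X'\sim\pi^{(\alpha)}(\cdot\mid Y_\alpha)$, and use the center $G(X')$. Then*
$$
\mathbb E\,\mathrm{TV}(\pi,\widetilde\pi)\le\frac{C\,\mathcal I}{\alpha\sqrt n}.
$$

*(b) With $R^2=\operatorname{Tr}\operatorname{Cov}(G(X))$, the procedure above satisfies*
$$
\mathbb E\,\mathrm{TV}(\pi,\widetilde\pi_J)\le\frac{C\,J\,\mathcal I}{\sqrt n}+2^{-J/2}R .
$$

Part (a) is consistent with Theorem 3(b). Only the center comes from the tempered problem, and the residual $z$ uses the actual observation. A sample at $\alpha=1/2$ is thus as good as a posterior sample, up to a constant.

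By part (b), an inverse problem with any number of outputs reduces to $J=O(\log(2+R/\varepsilon))$ inverse problems with $O(1+J^2\mathcal I^2/\varepsilon^2)$ outputs each. Within CES, these are the only outputs that must be emulated. Emulation and sampling errors are not included in the bound.

## 6 Discussion and recommendations

### 6.1 The recommended procedure

The results suggest the following steps.

1. **Project.** Whiten the data and keep the leading directions $V$ of an inexpensive method, such as principal components or data-free LIS.
2. **Measure.** Estimate $\kappa$, $\bar G$ and $\Sigma$ for the remaining problem, which has prior $\pi_V$ and forward map $V_\perp^\top G$.
3. **Sketch.** Use the center $\bar G$, for which $\delta=\nu/2$. Choose $n$ and $\theta\in[n^{-1/2},1]$ with $\theta n\ge72\kappa+12\nu$, so that
$$
2\theta\nu+\frac{16}{n}\,z^\top\Sigma z+36\kappa\,e^{-\theta n/24}
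$$
is below the tolerance. By (6), this expression bounds the expected error.

If the projection leaves a small $\nu$, one can take $\theta=1$. Suppressing spurious modes then costs a number of rows that is linear in $\kappa$, plus a logarithmic term in the tolerance.

### 6.2 Limitations

The rate is optimal in the worst case, but a particular problem may admit a smaller reduction. The guarantees use the exact values of $\kappa$ and $\Sigma$, and we do not analyze their estimation. We report no numerical experiments.

The rows of $A$ typically have length of order $\sqrt{d_y/n}$, so they amplify white noise in the evaluations of $G$. Noisy simulators will need more averaging than they do under a projection.

## 7 Conclusions and outlook

In the worst case, a Bayesian inverse problem with Gaussian noise needs on the order of $\mathcal I^2/\varepsilon^2$ linear outputs. One residual and a Gaussian matrix attain this bound for every prior and forward map. Orthogonal projections cannot attain it.

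Three questions remain open.

- Theorems 2 and 3(d) leave a gap in the separate dependence on $\kappa$ and $\nu$. What is the optimal two-parameter rate?
- Can sparse or fast transforms replace $B$? Our proof uses the exact Laplace transform of $\|Bv\|^2$.
- What is the best tradeoff between the number of outputs and the number of runs of a noisy simulator?

## A Derivation of the upper bounds

We fix the observation and the center, and put
$$
w(x)=\Phi(G(x))-\Phi_1 .
$$
Then $\int w\,\mathrm d\pi=0$. The function $\ell$ in (5) satisfies
$$
-\ell=\Phi(G)-\Phi(m)=w+\delta .
\tag{9}
$$

### A.1 Fluctuations of the misfit

**Lemma 2.** *For $0<\alpha\le1$, we have $\int e^{(1-\alpha)w}\,\mathrm d\pi\le\alpha^{-\kappa}$. Moreover, $\int\psi(w)\,\mathrm d\pi\le11\kappa$.*

*Proof.* With $Z_\alpha$ as in Lemma 1,
$$
\log\int e^{(1-\alpha)w}\mathrm d\pi=\log\frac{Z_\alpha}{Z_1}-(1-\alpha)\Phi_1=\int_\alpha^1(\Phi_\beta-\Phi_1)\,\mathrm d\beta\le\kappa\log\frac1\alpha .
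$$
For the second claim we use $\alpha=1/2$. If $\kappa\le1$, the inequalities $\psi(v)\le e\,(e^v-1-v)$ and $\psi(w)\le4\psi(w/2)$ give
$$
\int\psi(w)\,\mathrm d\pi\le4e\,(2^\kappa-1)\le11\kappa .
$$
If $\kappa>1$, Jensen's inequality gives
$$
\int|w|\,\mathrm d\pi=2\int w_+\,\mathrm d\pi\le4\log\int e^{w_+/2}\mathrm d\pi\le4\log(1+2^\kappa)\le6\kappa .\qquad∎
$$

### A.2 Where the sketch overestimates the likelihood

For fixed $x$, the variable $\|B(G(x)-m)\|^2$ has the law of $\rho(x)\chi^2_n$. Therefore
$$
\bar\ell:=\log\mathbb E_B\,e^{\widetilde\ell}=t-\frac{8t^2}n-\frac n2\log\Big(1+\frac{(1+\theta)\rho}{n}\Big).
\tag{10}
$$
Let $S=\{x:\bar\ell(x)>\ell(x)\}$ be the set where the sketch overestimates the likelihood on average. The next lemma shows that both likelihoods are small on $S$.

**Lemma 3.** *On $S$, we have $\ell\le-0.3\,\theta n$ and*
$$
e^{\bar\ell}\le e^{-\theta n/12}\Big(1+\frac{|\ell|}n\Big)^{-n/8}.
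$$

*Proof.* Put $\xi=\rho/n$ and $\tau=t/n$. The condition $\bar\ell>\ell$ reads
$$
16\tau^2<\xi-\log\big(1+(1+\theta)\xi\big).
\tag{11}
$$
If $\xi\le\theta\le1$, then $e^\xi\le1+\xi+\xi^2\le1+(1+\theta)\xi$, which contradicts (11). So $\xi>\theta$.

The right side of (11) is at most $\xi-\log(1+\xi)\le\xi^2/2$, so $|\tau|\le\xi/5$. Hence
$$
0.3\,\xi\le-\ell/n=\xi/2-\tau\le0.7\,\xi ,
$$
which proves the first claim.

Next,
$$
\tau-8\tau^2\le\min\{\xi/5,\,1/32\}\le\tfrac14\log(1+\xi).
$$
The last inequality holds at $\xi=5/32$. It extends to smaller $\xi$ by concavity and to larger $\xi$ by monotonicity. Inserting it in (10) gives $e^{\bar\ell}\le(1+\xi)^{-n/4}$.

Split this bound into two equal factors. Since $\xi>\theta$, one factor is at most $(1+\theta)^{-n/8}\le2^{-\theta n/8}\le e^{-\theta n/12}$. Since $\xi\ge|\ell|/n$, the other is at most $(1+|\ell|/n)^{-n/8}$. ∎

The power of $1+|\ell|/n$ in Lemma 3 is a mixture of tempered likelihoods. This lets us integrate it against an arbitrary prior.

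**Lemma 4.** *If $\theta n\ge72\kappa+24\delta_+$, then*
$$
\int_S e^{\bar\ell-\ell}\,\mathrm d\pi\le36\kappa\,e^{-\theta n/24}.
$$

*Proof.* Let $T$ be a Gamma variable with shape $n/8$ and rate $n$, so that
$$
(1+|\ell|/n)^{-n/8}=\mathbb E\,e^{-T|\ell|}.
$$
Put $a=\min\{T,1/2\}$. Since $\ell<0$ on $S$, Lemma 3 and (9) give
$$
e^{\bar\ell-\ell}\le e^{-\theta n/12}\,\mathbb E\,e^{(1-a)(w+\delta)}\le e^{\delta_+-\theta n/12}\,\mathbb E\,e^{(1-a)w}\qquad\text{on }S.
\tag{12}
$$

We have $\theta n\ge\sqrt n\ge4$. So on $S$,
$$
w=-\ell-\delta\ge0.3\,\theta n-\theta n/24\ge1,
$$
and hence $(1-a)w\ge1/2$. For $v\ge1/2$ one has $e^v\le12(e^v-1-v)$, and the right side is nonnegative for all real $v$. Using $\int w\,\mathrm d\pi=0$ and Lemma 2,
$$
\int_Se^{(1-a)w}\,\mathrm d\pi\le12\,(a^{-\kappa}-1).
\tag{13}
$$

Let $q=n/16$, so that $q\ge1$ and $q\ge\kappa$. The ratio $\Gamma(2q)/\Gamma(q)$ is the $q$-th moment of a Gamma variable with shape $q$ and rate one. By Jensen's inequality it is at least $q^q$. Thus
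$$
\mathbb E\,T^{-q}=n^q\,\Gamma(q)/\Gamma(2q)\le16^q,\qquad \mathbb E\,a^{-q}\le2^q+16^q\le e^{3q}.
$$
Jensen's inequality again gives $\mathbb E\,a^{-\kappa}\le e^{3\kappa}$. Combining this with (12), (13) and $e^{3\kappa}-1\le3\kappa e^{3\kappa}$, we obtain
$$
\int_Se^{\bar\ell-\ell}\,\mathrm d\pi\le36\kappa\,e^{3\kappa+\delta_+-\theta n/12}\le36\kappa\,e^{-\theta n/24}.\qquad∎
$$

### A.3 Proof of Theorem 2

Put $u=\widetilde\ell-\ell$ and $\bar u=\bar\ell-\ell$. Then $\mathbb E_Be^u=e^{\bar u}$, and $\mathrm d\widetilde\pi=e^u\,\mathrm d\pi/Z$ with $Z=\int e^u\,\mathrm d\pi$. For fixed $x$, we have in distribution
$$
u=-\frac{8t^2}n-\frac\rho2\big(\theta\chi+\chi-1\big),\qquad\chi=\chi_n^2/n .
\tag{14}
$$

**Total variation.** By the triangle inequality,
$$
\mathrm{TV}(\pi,\widetilde\pi)\le\tfrac12|Z-1|+\tfrac12\int|e^u-1|\,\mathrm d\pi\le\int|e^u-1|\,\mathrm d\pi .
$$
Since $\bar u\le0$ outside $S$,
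$$
\mathbb E_B|e^u-1|=2\,\mathbb E_B(1-e^u)_++e^{\bar u}-1\le2\min\{1,\mathbb E_B(-u)_+\}+e^{\bar u}\mathbf 1_S .
$$
We have $\mathbb E(\chi-1)_+=\frac12\mathbb E|\chi-1|\le(2n)^{-1/2}\le\theta$. So (14) gives $\mathbb E_B(-u)_+\le8t^2/n+\theta\rho$. Integrating and applying Lemma 4 proves (6).

**Kullback–Leibler divergence.** Since $\log Z\le Z-1$,
$$
D_{\mathrm{KL}}(\pi\|\widetilde\pi)=\log Z-\int u\,\mathrm d\pi\le\int(e^u-1-u)\,\mathrm d\pi .
$$
The integrand has expectation $(e^{\bar u}-1-\bar u)+(\bar u-\mathbb E_Bu)$. By (10) and (14),
$$
0\le\bar u-\mathbb E_Bu\le\frac{(1+\theta)^2\rho^2}{4n}\le\theta^2\rho^2 .
$$
On $S$, we bound $e^{\bar u}-1-\bar u$ by $e^{\bar u}$ and use Lemma 4. Outside $S$, it is at most $\min\{\bar u^2/2,|\bar u|\}$, and
$$
|\bar u|\le|\mathbb E_Bu|=\theta\rho/2+8t^2/n .
$$
For $a,b\ge0$, one has $\min\{(a+b)^2/2,\,a+b\}\le a^2+2b$, as is seen by treating $b\le1$ and $b>1$ separately. So outside $S$ this term is at most $\theta^2\rho^2/4+16t^2/n$. This proves (7).

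**Part (b).** Let $\theta=n^{-1/2}$. Suppose first that the condition of part (a) fails. Then $\kappa>\sqrt n/144$ or $\delta>\sqrt n/48$. In the second case $\delta\ge1/12$, so $\psi(\delta)\ge\delta/12>\sqrt n/576$. In both cases the right side of (8) exceeds one.

Otherwise (6) applies. By (5) and (9), $t=\rho/2-w-\delta$. Since $\min\{1,a^2/n\}\le\psi(a)/\sqrt n$ for every real $a$,
$$
\min\Big\{1,\frac{t^2}n\Big\}\le\frac3{\sqrt n}\Big(\frac\rho2+\psi(w)+\psi(\delta)\Big).
$$
By Lemma 2, the integral in (6) is therefore at most
$$
\frac1{\sqrt n}\Big(26\int\rho\,\mathrm d\pi+528\kappa+48\psi(\delta)\Big).
$$
Finally, $36\kappa e^{-\sqrt n/24}\le318\kappa/\sqrt n$. Adding the two bounds proves (8). ∎

### A.4 Proof of Theorem 1

For $m=\bar G$, we have $\int\rho\,\mathrm d\pi=\nu$ and $\delta=\nu/2$. For $m=G(X')$, we have $\mathbb E\int\rho\,\mathrm d\pi=2\nu$ and $\delta=-w(X')$, so $\mathbb E\psi(\delta)\le11\kappa$ by Lemma 2. In both cases (8) gives the first claim. Lemma 1 then gives the second. ∎

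## B Derivation of the lower bounds

We prove the four parts of Theorem 3. Write $\mathsf N$ for the standard normal distribution function.

**Part (a).** We use [19, Theorem 1.1]: two nondegenerate Gaussians with the same mean are at total variation distance at least $\frac1{100}\min\{1,(\sum_i\gamma_i^2)^{1/2}\}$. Here $\gamma_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$, and $\Sigma_1,\Sigma_2$ are the covariances.

Within the span of the $2s+1$ leading eigenvectors of $F^\top F$, choose an $s$-dimensional subspace $W$ that lies in $\ker(AF)$ and is orthogonal to the posterior mean. Under the prior, the projection of $X$ onto $W$ is independent of $AFX$. It is therefore standard normal under $\widetilde\pi$. Under $\pi$, it is a centered Gaussian with covariance at most $(1+\lambda_{2s+1})^{-1}I$. Taking the latter as $\Sigma_1$, all $s$ numbers $\gamma_i$ are at least $\lambda_{2s+1}$. ∎

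**Part (b).** Write $d=d_y$. Take $\mu=\mathcal N(0,I_d)$ and $G(x)=x/\sqrt d$, so that $\mathcal I=\frac d2\log(1+1/d)\le\frac12$.

Let $P$ be the orthogonal projector onto $\ker A$, which has dimension $k\ge d/2$. The event $\{\langle Py,x\rangle>0\}$ has probability $1/2$ under $\widetilde\pi$. Under $\pi(\cdot\mid y)$ it has probability $\mathsf N(\|Py\|/\sqrt{d+1})$.

The law $p_\alpha$ is Gaussian with covariance $\sigma^2I$, where
$$
\sigma^{-2}=\frac d{d+1}+\frac\alpha{1-\alpha}\le\frac1{1-\alpha}.
$$
Hence $\|Py\|^2$ stochastically dominates $(1-\alpha)\chi_k^2$. By the Paley–Zygmund inequality, $\chi_k^2\ge k/2$ with probability at least $1/12$. The expected error is thus at least
$$
\tfrac1{12}\Big(\mathsf N\big(\sqrt{(1-\alpha)/8}\big)-\tfrac12\Big)\ge c\sqrt{1-\alpha}.\qquad∎
$$

**Part (c).** Let the parameter be $(b,x)$, with $b$ uniform on $\{0,1\}$ and $x\sim\mathcal N(0,I_d)$ independent. Take $G(b,x)=bx/\sqrt d$. Then $\mathcal I\le\frac12\mathbb E\|G\|^2=\frac14$, and $\|y^\dagger\|^2/d\to1$ in probability.

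If $V$ has $s$ columns, the log-odds of $b=1$ under $\pi_V$ are
$$
\frac{\|V^\top y^\dagger\|^2}{2(d+1)}-\frac s2\log\Big(1+\frac1d\Big).
$$
Taking $V=I$ shows that $\pi(b=1)\to1/2$. Now let $s\le d/4$. The error terms below are uniform in $V$.

If $\|V^\top y^\dagger\|^2\ge\|y^\dagger\|^2/2$, the log-odds are at least $1/8-o(1)$. Then $\pi_V(b=1)\ge0.531-o(1)$.

Otherwise, $v=(I-VV^\top)y^\dagger$ satisfies $\|v\|^2\ge\|y^\dagger\|^2/2$. The event $\{\langle v,x\rangle>0\}$ has probability $1/2$ under $\pi_V$. Under $\pi$, its probability is at least $\frac14+\frac12\mathsf N(2^{-1/2})-o(1)\ge0.62-o(1)$. In both cases the error is eventually at least $0.03$. ∎

**Part (d).** Take $G(x)=x$ on $\mathbb R^d$ and $y^\dagger=0$. Let the prior be a mixture of a narrow component $\mathcal N(0,I/d)$ and a wide component $\mathcal N(0,4KI/d)$, with odds $1:e^K$. The posterior odds of the wide component are
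$$
e^K\Big(\frac{1+1/d}{1+4K/d}\Big)^{d/2}.
$$
They tend to $e^{1/2-K}$, so we can fix $d$ such that they are at most $2e^{-K}$. Then $\nu\le1+8Ke^{-K}\le2$. By Lemma 1,
$$
\kappa\le-\log Z_1\le\log(1+e^K)+\tfrac12\le K+1 .
$$

For any $A$ with $s$ rows, the law of $AX$ under the wide component has density at least $(4K)^{-s/2}$ with respect to its law under the narrow one. So the odds of the wide component under $\widetilde\pi$ are at least $e^K(4K)^{-s/2}\ge1$.

It remains to express this as an event in $x$. Let $P$ project onto $\ker A$, and consider $\{\|Px\|^2>2\}$. Within each component, $Px$ keeps its prior law under $\widetilde\pi$. For large $d$, uniformly in $A$, the event therefore has probability at least $0.49$ under $\widetilde\pi$. Under $\pi$, it has probability at most $2e^{-K}+0.01<0.05$. ∎

## C Derivations for projections and tempered centers

### C.1 Proof of Corollary 2

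The measure $\pi$ is the posterior for the prior $\pi_V$, the forward map $V_\perp^\top G$ and the observation $V_\perp^\top y^\dagger$. Theorem 1 and Lemma 1, applied to this problem, give part (a).

For part (b), work conditionally on $Y_\alpha=y^\dagger$, with no conditioning if $\alpha=0$. Then $Y\sim p_\alpha$, and the law of $X$ given $Y$ is still $\pi(\cdot\mid Y)$. Moreover,
$$
Y=\alpha y^\dagger+(1-\alpha)Y',\qquad Y'=G(X)+(1-\alpha)^{-1/2}\eta',
$$
where $\eta'$ is standard normal and independent of $X$.

Among all approximations that depend only on $V^\top Y$, the conditional law of $X$ given $V^\top Y$ has the smallest expected divergence. Therefore
$$
\mathcal E_\alpha(V)\ge\mathrm I\big(X;V_\perp^\top Y'\mid V^\top Y'\big)\ge\frac{1-\alpha}2\,\mathbb E\operatorname{Tr}\big[V_\perp^\top\Sigma V_\perp\big].
$$
The second inequality is the first inequality of (4), applied conditionally on $V^\top Y'$ with precision $1-\alpha$. Averaging part (a) over $p_\alpha$ completes the proof. ∎

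### C.2 Proof of Theorem 4

**Part (a).** We bound the three terms in (8). By Lemma 1, $\mathbb E\kappa\le\mathcal I$.

Put $v=G(X')-G(X)$. Given $(Y,X')$, the law of $X$ is $\pi$. Given $Y_\alpha$, the variables $X$ and $X'$ are independent and identically distributed. So (4) gives
$$
\mathbb E\int\rho\,\mathrm d\pi=\mathbb E\|v\|^2=2\,\mathrm{mmse}(\alpha)\le4\mathcal I/\alpha .
\tag{15}
$$

Since $Y-m=\eta-v$,
$$
\delta=-w(X)+\langle\eta,v\rangle-\tfrac12\|v\|^2 .
$$
We have $\psi(a+b+c)\le9(\psi(a)+\psi(b)+\psi(c))$. Lemma 2 bounds the contribution of the first term, and (15) bounds that of the third.

For the middle term, use the Markov chain $(X,\eta)\to Y_\alpha\to X'$ and the independence of $X$ and $\eta$:
$$
\mathrm I(\eta;X,X')=\mathrm I(\eta;X'\mid X)\le\mathrm I(X,\eta;X')\le\mathrm I(Y_\alpha;X')=\mathrm I(Y_\alpha;X)\le\mathcal I .
$$
If $\eta$ were independent of $(X,X')$, then $e^{-\|v\|^2/2}\cosh\langle\eta,v\rangle$ would have mean one. The Donsker–Varadhan inequality $\mathbb E_Pf\le D_{\mathrm{KL}}(P\|Q)+\log\mathbb E_Qe^f$ therefore gives
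$$
\mathbb E\log\cosh\langle\eta,v\rangle\le\mathcal I+\tfrac12\mathbb E\|v\|^2\le3\mathcal I/\alpha .
$$
Since $\psi\le3\log\cosh$, we obtain $\mathbb E\psi(\delta)\le C\mathcal I/\alpha$. Inserting the three bounds in (8) proves part (a).

**Part (b).** Let $\pi_j=\pi^{(\alpha_j)}(\cdot\mid y_j)$, which is the law of $X$ given $y_j$. Put $\widetilde\pi_0=\mu$ and $\varepsilon_j=\mathbb E\,\mathrm{TV}(\pi_j,\widetilde\pi_j)$. The I-MMSE relation gives $\mathrm I(X;y_0)\le\alpha_0R^2/2$. By Pinsker's inequality, $\varepsilon_0\le2^{-J/2}R$.

At stage $j$, condition on $X$, on all the $y_i$, and on the randomness used to build $\widetilde\pi_{j-1}$. Draw $(X_{j-1},X')$ from a maximal coupling of $\widetilde\pi_{j-1}$ and $\pi_{j-1}$. The two points differ with overall probability $\varepsilon_{j-1}$.

For the problem with map $\sqrt{\alpha_j}\,G$ and observation $\sqrt{\alpha_j}\,y_j$, the point $X'$ is exactly the tempered sample of part (a) with $\alpha=1/2$. That problem has information gain at most $\mathcal I$. Using the same $B$ for both centers gives
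$$
\varepsilon_j\le\varepsilon_{j-1}+C\,\mathcal I/\sqrt n .
$$
Summing over $j$ completes the proof. ∎
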